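# Parameter-Free Outlier-Robust Estimation: Lower Bounds and a Matching Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outlier-robust estimators depend on a threshold that separates inliers from outliers. Antonante, Tzoumas, Yang, and Carlone proposed *minimally tuned* algorithms that infer this threshold, as a step towards parameter-free estimation. We study how far this program can go in the worst case: how well can one estimate serve all thresholds at once?

Our first contribution is a set of lower bounds that hold regardless of running time. If the threshold is known within a factor $R$ smaller than the number $m$ of measurements, the best general approximation ratio for truncated least squares is exactly $R$. For planar pose graph optimization with unrestricted thresholds and sensing range, it is $\Theta(m)$.

Our second and main contribution concerns translation and rotation synchronization in fixed dimension, with equally weighted measurements. On simple graphs with $n$ vertices, $m$ edges, and conductance $\Phi$, the worst-case ratio is
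$$\Theta\big(\min\{R,\ m^{1/2},\ n^{4/7},\ \Phi^{-2/3}\}\big).$$
We also determine, up to constants, the trade-off between rejections and residual error for generalized maximum consensus in every $\ell$-norm. Only $\ell=1$ admits constant factors on all graphs. The upper bounds merge optimal estimates for different thresholds; selecting one of them can be quadratically worse.

Our third contribution characterizes, up to constants, the trade-offs attainable in any given linear model.

## I. Introduction

Perception systems estimate an unknown $x$ from a set $\mathcal M$ of $m$ measurements, some of which are wrong. Let $r_e(x)\ge0$ be the residual of measurement $e$. *Generalized Maximum Consensus* [1] solves
$$\min_{x,\ \mathcal O\subseteq\mathcal M}|\mathcal O|\quad\text{s.t.}\quad\|r_{\mathcal M\setminus\mathcal O}(x)\|_\ell\le\tau.\tag{G-MC}$$
This is Maximum Consensus (MC) for $\ell=\infty$ and Minimally Trimmed Squares (MTS) for $\ell=2$. *Truncated Least Squares* instead minimizes
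$$f_\epsilon(x)=\sum_{e\in\mathcal M}\min\{r_e(x)^2,\epsilon^2\}.\tag{TLS}$$

The thresholds $\tau$ and $\epsilon$ are often unknown. For this reason, Antonante *et al.* [1] introduced ADAPT-MinT, which takes no threshold, and GNC-MinT, which takes only an interval $[\epsilon_{\rm lo},\epsilon_{\rm up}]$. Both work well experimentally, but neither has an approximation guarantee.

The hardness theorem of [1] concerns limited running time. An unknown threshold is a separate obstacle. An algorithm that is not told the threshold returns the same answer whatever its value, so that answer must be good for every threshold. This paper determines when such an answer exists.

**Contributions.** We make three contributions.

**1. Limits of General-Purpose Estimators.** Let $R=\epsilon_{\rm up}/\epsilon_{\rm lo}$. Section III-A shows that, for $R\le m-1$, no algorithm has a better worst-case TLS ratio than solving TLS at the fixed guess $\sqrt{\epsilon_{\rm lo}\epsilon_{\rm up}}$. It also gives a lower bound of $(m-1)/2$ for planar pose graph optimization (PGO).

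**2. Tight Bounds for Synchronization.** Translation and rotation synchronization, the two standard subproblems of PGO, behave better when measurements have equal weights. Section III-B constructs hard instances, and Section IV-B gives a matching algorithm. Table I summarizes the results. For G-MC, $\lambda$ multiplies the number of rejections and $\beta$ multiplies the threshold.

| Formulation | Best worst-case guarantee |
|---|---|
| G-MC, $\ell=1$ | constant $\lambda$ and $\beta$ |
| MTS | $\beta^2\asymp\min\{m/\lambda,\ n/\lambda^{3/4},\ 1/(\Phi\lambda^{1/2})\}$ |
| MC | $\beta\asymp\min\{m/\lambda,\ n/\lambda^{1/2}\}$ |
| TLS | ratio $\asymp\min\{R,\ m^{1/2},\ n^{4/7},\ \Phi^{-2/3}\}$ |

*Table I. Equally weighted synchronization on simple graphs. Bounds hold up to constant factors, including in $\lambda$. Values below 1 are read as 1.*

**3. A Characterization for Linear Models.** Section IV-A shows that a linear model admits a parameter-free guarantee if and only if its column space has a splitting property, with the same parameters up to constants.

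**Novelty with respect to Previous Work.** The lower bounds in [1], [2] are computational and assume the threshold or outlier budget is given. Ours use no complexity assumption. We are not aware of earlier bounds on the worst-case cost of an unknown threshold in these formulations. Our proofs adapt tools from interpolation theory, which are credited in Section V.

## II. Parameter-Free Estimation: Formulations

Fix $\ell\in[1,\infty]$, with $1/\infty=0$. We use the following notation:

- $T_k(z)=\min_{|\mathcal O|\le k}\|z_{\mathcal M\setminus\mathcal O}\|_\ell$, for $z\in\mathbb R^{\mathcal M}$ and real $k\ge0$;
- $T_k^*=\min_xT_k(r(x))$;
- $f_\epsilon^*=\min_xf_\epsilon(x)$.

We assume the minima are attained, as they are in all concrete models below.

### A. Universal Estimates and Their Price

**Definition 1 (Universal Estimate).** An estimate $\hat x$ is *$(\lambda,\beta)$-universal* if $T_{\lambda k}(r(\hat x))\le\beta T_k^*$ for every integer $k\ge0$.

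Equivalently, for every $\tau\ge0$, the estimate meets the threshold $\beta\tau$ after rejecting at most $\lambda$ times as many measurements as the G-MC optimum for $\tau$. This is a scale-invariant form of the $(\lambda,p)$-approximability of [1], imposed for all thresholds together. The rejected set may depend on $\tau$, which only strengthens our lower bounds.

**Definition 2 (Price).** The *price* of an instance on an interval $\mathcal E\subseteq(0,\infty)$ is the infimum of the numbers $P$ for which some $\hat x$ satisfies $f_\epsilon(\hat x)\le Pf_\epsilon^*$ for all $\epsilon\in\mathcal E$.

We take $\mathcal E=[\epsilon_{\rm lo},\epsilon_{\rm up}]$ with $R=\epsilon_{\rm up}/\epsilon_{\rm lo}$, or $\mathcal E=(0,\infty)$ with $R=\infty$.

### B. Synchronization

Let $\mathcal G$ be $\mathbb R^d$ with the Euclidean distance, or $\mathrm{SO}(d)$, $d\ge2$, with the Frobenius distance. We write both groups multiplicatively, with identity $I$. Both distances are invariant under left and right multiplication.

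**Problem 1 (Synchronization).** The measurements are the edges of a connected simple graph $(V,\mathcal M)$ with $n$ vertices. Each edge $e=(u,v)$ carries a value $y_e\in\mathcal G$. The unknown is $x\in\mathcal G^V$, and
$$r_e(x)=\operatorname{dist}(x_uy_e,x_v).$$

For $S\subseteq V$, let $\operatorname{vol}(S)$ be the sum of the degrees in $S$, and let $\partial S$ be the set of edges leaving $S$. The conductance is
$$\Phi=\min\{|\partial S|/\operatorname{vol}(S):\ 0<\operatorname{vol}(S)\le m\}.$$
The letter $C$ denotes constants that depend only on $d$ and $\ell$ and may change between occurrences.

## III. Limits of Parameter-Free Estimation

The theorems and the proposition of this section are proved in Appendix 2.

### A. General-Purpose Estimators

**Theorem 3 (A Fixed Guess Is Optimal).** Every instance, with arbitrary residual functions, has price at most $\min\{R,m\}$. Conversely, for every $m\ge2$ and every $[\epsilon_{\rm lo},\epsilon_{\rm up}]$, the supremum of the price over linear instances with one unknown is at least $\min\{R,m-1\}$.

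The hard instance has one measurement of very high leverage. In PGO, long lever arms produce the same effect even with equal weights.

**Proposition 4 (Planar PGO).** For every odd $m\ge3$ and every $\beta\ge1$, there is a planar PGO instance on a simple graph, with $m$ measurements and identity information matrices, such that:

- its price on $(0,\infty)$ is at least $(m-1)/2$;
- it has no $(\lambda,\beta)$-universal estimate with $\lambda<(m-1)/2$.

### B. Synchronization

Our hard instance is a long, densely connected corridor whose ends are joined by one inconsistent loop closure. A small threshold favors rejecting the loop closure. A large threshold favors spreading its error along the corridor. The width is chosen so that every compromise is also expensive.

**Theorem 5 (Lower Bound for G-MC).** For every $\mathcal G$, every $\ell$, and all $\lambda,N\ge1$, there is an instance of Problem 1 with
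$$m\le17\lambda N,\qquad n\le10N\lambda^{(1+1/\ell)/2},\qquad\Phi^{-1}\le40N\lambda^{1/\ell},$$
that has no $(\lambda,\beta)$-universal estimate with $\beta<N^{1-1/\ell}/32$.

**Theorem 6 (Lower Bound for TLS).** Fix $[\epsilon_{\rm lo},\epsilon_{\rm up}]$, with $\epsilon_{\rm up}\le1/2$ if $\mathcal G=\mathrm{SO}(d)$. For every $B\in[1,R]$, there is an instance of Problem 1 with
$$m\le17B^2,\qquad n\le10B^{7/4},\qquad\Phi^{-1}\le40B^{3/2},$$
whose price is at least $B/384$.

Each of these two proofs uses only two thresholds. A randomized algorithm therefore fails at one of them with probability at least $1/2$.

GNC-MinT tries several thresholds and returns one of the resulting estimates. Such a strategy cannot match Theorem 6, even with an exact TLS solver.

**Example 7 (Selecting a Threshold Is Not Enough).** Take $\mathcal G=\mathbb R$ and a cycle whose $m$ signed residuals must sum to 1. A *sparse* estimate puts the whole error on one edge and costs at most $\epsilon^2$. The *uniform* estimate puts $1/m$ on each edge and costs at most $1/m$.

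An estimate with a residual of at least $\epsilon$ costs at least $\epsilon^2$, with equality only if it is sparse. Any other estimate costs at least $1/m$, with equality only if it is uniform. So every TLS optimum, for every threshold, is sparse or uniform.

A sparse estimate has ratio $m$ at $\epsilon=1$, and the uniform one has ratio $m$ at $\epsilon=1/m$. Yet Theorem 12 below gives an estimate with ratio $O(\sqrt m)$ at all thresholds.

## IV. The MERGE Algorithm

MERGE combines optimal estimates for a few outlier budgets. Set $k_0=0$ and write $t_j=T^*_{k_j}$. While $t_j>0$, let
$$k_{j+1}=\min\{k\in\mathbb N:\ k\ge\max\{2k_j,1\},\ T_k^*\le t_j/2\}.\tag{1}$$
The sequence ends with $t_J=0$ for some $J\le\log_2m+2$. Let $x_j$ attain $t_j$, with a rejected set $\mathcal O_j$ of size at most $k_j$. By (1),
$$\sum_{i\le j}k_i\le2k_j,\qquad\sum_{i\ge j}t_i\le2t_j.\tag{2}$$

**Lemma 8 (Few Budgets Suffice).** For every integer $k\ge0$, some $j$ satisfies $k_j\le2k$ and $t_j\le2T_k^*$.

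The algorithm splits the difference between consecutive estimates into two parts. One part changes few residuals, and the other changes the residual vector by little in norm. Only the first part is applied.

### A. Warm-Up: Linear Models

Consider residuals $r(x)=|y-Ax|$, with the absolute value taken entrywise. Call $A$ *$(\lambda,\beta)$-splittable* if, for every vector $\phi$ and integer $k\ge0$, some vector $s$ satisfies
$$\|As\|_0\le\lambda k,\qquad\|A(\phi-s)\|_\ell\le\beta\,T_k(A\phi).$$

**Theorem 9 (Characterization for Linear Models).** Let $\lambda,\beta\ge1$. If $A$ is $(\lambda,\beta)$-splittable, then every $y$ has a $(10\lambda,10\beta)$-universal estimate. Conversely, if every $y$ has a $(\lambda,\beta)$-universal estimate, then $A$ is $(\lambda+1,\beta+1)$-splittable.

Lemma 8 and Theorem 9 are proved in Appendix 3.

### B. Translation and Rotation Synchronization

For $\lambda\ge1$, define
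$$N=\max\Big\{1,\ \min\Big\{\frac m\lambda,\ \frac n{\lambda^{(1+1/\ell)/2}},\ \frac1{\Phi\lambda^{1/\ell}}\Big\}\Big\},\qquad\beta_N=N^{1-1/\ell}.\tag{3}$$
The conductance term is omitted when $\ell=\infty$. For $\phi\in\mathcal G^V$ and $e=(u,v)$, write $\nabla_e\phi=\operatorname{dist}(\phi_u,\phi_v)$. Products in $\mathcal G^V$ are taken vertex by vertex.

**Lemma 10 (Splitting on a Graph).** Let $\phi\in\mathcal G^V$, $k\ge1$, and $t>0$. Suppose $F\subseteq\mathcal M$ satisfies $|F|\le k$ and $\|(\nabla\phi)_{\mathcal M\setminus F}\|_\ell\le t$. Then some $s\in\mathcal G^V$ satisfies:

1. $\nabla_es\ne0$ for at most $C\lambda k$ edges;
2. $\|(\nabla s)_{\mathcal M\setminus F}\|_\ell\le C\beta_Nt$;
3. $\operatorname{dist}(s_v,\phi_v)\le C\beta_Ntk^{-1/\ell}$ for every vertex $v$.

Rounding $\phi$ to a shifted grid gives the first term in (3). For the other two terms, we first collapse the ranges of values where many vertices lie, so that the grid cannot cut through them. The proof is in Appendix 4.

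> **Algorithm 1: MERGE.**
> **Input:** $\lambda\ge1$ and $(x_j,\mathcal O_j,k_j,t_j)$ for $j=0,\dots,J$.
> 1. For $j=1,\dots,J$, set $\phi_j=x_{j-1}x_j^{-1}$ and $F_j=\mathcal O_{j-1}\cup\mathcal O_j$.
> 2. Obtain $s_j$ from Lemma 10 with $(\phi,F,k,t)=(\phi_j,F_j,2k_j,2t_{j-1})$.
> 3. Return $\hat x=s_1s_2\cdots s_Jx_J$.

**Theorem 11 (Upper Bound for G-MC).** For every instance of Problem 1, every $\ell$, and every $\lambda\ge1$, MERGE returns a $(C\lambda,C\beta_N)$-universal estimate.

Theorem 5 matches this bound up to constants. In particular, constant $\lambda$ and $\beta$ are attainable on all graphs if and only if $\ell=1$.

**Theorem 12 (Upper Bound for TLS and M-Estimation).** Consider an instance of Problem 1, and let $B=\min\{m^{1/2},n^{4/7},\Phi^{-2/3}\}$. Its price is at most $C\min\{R,B\}$. Moreover, there are estimates $\hat x$ and $\tilde x$ such that, for every $x$ and every concave nondecreasing $\rho$ on $[0,\infty)$ with $\rho(0)=0$,
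$$\sum_e\rho\big(r_e(\hat x)^2\big)\le CB\sum_e\rho\big(r_e(x)^2\big),\qquad\sum_e\rho\big(r_e(\tilde x)\big)\le C\sum_e\rho\big(r_e(x)\big).$$

The first inequality covers the Huber, Cauchy, and Geman–McClure costs at every kernel width. The second shows that truncated *absolute* residuals have constant price on every graph. Both theorems are proved in Appendix 5.

**Remark 13 (Merging Heuristic Estimates).** We do not claim that the optima $x_j$ can be found efficiently. However, the proofs remain valid if $T_k^*$ and the competitors $x$ range over a finite list of estimates, such as those stored by GNC-MinT. MERGE then competes with the best list member at every threshold. It is deterministic and uses polynomially many elementary real operations and singular value decompositions.

## V. Extended Literature Review

**Unknown Thresholds.** Besides [1], existing methods marginalize over the noise scale [3] or estimate it [4]. Huang *et al.* [5] study truncated losses as a route to threshold resilience. Jain *et al.* [6] show that many robust estimators can dispense with the corruption level at a constant loss. They measure the distance to one true parameter, whereas we compete with a different optimum at each threshold.

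**Simultaneous Approximation.** Goel and Estrin [7] and Goel and Post [8] construct a single network that is near-optimal for all concave costs by combining solutions at geometric scales. Our definitions and the reduction to truncated costs follow their viewpoint.

**Interpolation Theory.** Splittability is a version of *K-closedness*, whose connection to simultaneous approximation goes back to Pisier [9]; see also [10]. The telescoping sum behind Theorem 9 adapts the fundamental lemma of real interpolation [11]. Rounding along level sets is the standard proof of the piecewise Poincaré inequality; see [12]. Case (c) of Appendix 4 adapts the usual proof of the $\ell_p$ Cheeger inequality [13]. To our knowledge, the hard corridor, the collapsing step, the merge for rotations, and the resulting exponents are new.

## VI. Conclusion

We determined the worst-case cost of not knowing the inlier threshold. For general problems with $R\le m-1$, adapting to the data gives no better TLS ratio than a fixed guess. For equally weighted synchronization, the graph limits the loss, and merging estimates attains the limit up to constants. The price of full PGO with bounded sensing range remains open.

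## Appendix 1: Limitations

**Worst-Case Data.** Like the hardness result of [1], our lower bounds allow arbitrary measurements. They do not rule out learning the noise level from many independent Gaussian inliers. In Theorem 6, for large $B$, the larger threshold is well above the least-squares residuals.

**Equal Weights.** Theorems 11 and 12 assume equal weights. The proof of Theorem 3 shows the effect of one heavily weighted measurement.

**Multiplicative Slack.** As in [1], no rejection is allowed when the optimum rejects nothing. The G-MC exponents refer to this convention. The TLS results do not depend on it.

## Appendix 2: Proofs of the Results in Section III

### A. Proof of Theorem 3

For $\epsilon\le\epsilon'$ we have $f_\epsilon\le f_{\epsilon'}\le(\epsilon'/\epsilon)^2f_\epsilon$. Hence an optimum for either threshold has ratio at most $(\epsilon'/\epsilon)^2$ at the other. So an optimum for $\sqrt{\epsilon_{\rm lo}\epsilon_{\rm up}}$ has ratio at most $R$ throughout the interval.

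Next, let $\hat x$ be a least-squares estimate and let $x$ be arbitrary. If some $r_e(x)\ge\epsilon$, then $f_\epsilon(x)\ge\epsilon^2\ge f_\epsilon(\hat x)/m$. Otherwise, $f_\epsilon(x)=\|r(x)\|_2^2\ge f_\epsilon(\hat x)$. So the price is at most $m$.

For the lower bound, put $B=\min\{R,m-1\}$. Rescale so that $\epsilon_{\rm lo}^2=(m-1)/B\ge1$, and hence $\epsilon_{\rm up}^2\ge(m-1)B$. Use one residual $H|x-1|$, with $H>\epsilon_{\rm up}$, and $m-1$ residuals $|x|$. The choices $x=0$ and $x=1$ give $f^*_{\epsilon_{\rm lo}}\le\epsilon_{\rm lo}^2$ and $f^*_{\epsilon_{\rm up}}\le m-1$.

If $H|\hat x-1|\ge\epsilon_{\rm up}$, the ratio at $\epsilon_{\rm up}$ is at least $B$. Otherwise $|\hat x|\ge1-\epsilon_{\rm up}/H$, and the ratio at $\epsilon_{\rm lo}$ is at least $B(1-\epsilon_{\rm up}/H)^2$. Let $H\to\infty$. ∎

### B. Proof of Proposition 4

A squared PGO residual is the squared error of the relative angle plus the squared error of the relative translation. Put $P=(m-1)/2$, let $H\ge2P$, and use poses $a,b,c_1,\dots,c_P$.

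Each edge $(a,c_i)$ and $(b,c_i)$ measures zero rotation and translation $(H,0)$. The edge $(a,b)$ measures the rotation $g$ by angle $1/H$ about the point $(H,0)$. The translation part of $g$ has length $2H\sin(1/(2H))\ge1/2$.

Place $a$ and $b$ at the identity, and each $c_i$ at $(H,0)$ with zero rotation. Only $(a,b)$ is violated, so $T_1^*=0$ and $f_\epsilon^*\le\epsilon^2$. Moving $b$ to $g$ leaves $P$ residuals equal to $1/H$ and the rest zero. So $T_0^*\le P/H$ and $f_\epsilon^*\le P/H^2$.

An estimate with at least $P$ nonzero residuals has ratio at least $P$ for small $\epsilon$. It also violates Definition 1 at $k=1$ when $\lambda<P$.

Any other estimate satisfies both edges at some $c_i$ exactly. Then $x_a=x_b$, so $r_{(a,b)}\ge1/2$. Its ratio at $\epsilon=1$ is at least $H^2/(4P)\ge P$. It violates Definition 1 at $k=0$ once $H>2\beta P$. ∎

### C. Proof of Theorem 5

**Construction.** Set
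$$q=\lceil\lambda^{(1-1/\ell)/2}\rceil,\qquad K=\lceil3N\lambda^{1/\ell}\rceil.$$
Take layers $V_0,\dots,V_K$ of $q$ vertices each. Join consecutive layers completely, with every such edge measuring $I$. Add one edge $e^*=(a,b)$, with $a\in V_0$ and $b\in V_K$, measuring an element $g$ at distance $D>0$ from $I$. In $\mathrm{SO}(d)$, take $D\le2$ and let $g$ be a rotation in one plane by an angle at most $\pi$.

Then $m=q^2K+1$ and $n=q(K+1)$. The stated bounds on $m$ and $n$ follow from $q\le2\lambda^{(1-1/\ell)/2}$ and $K\le4N\lambda^{1/\ell}$.

**Conductance.** Let $0<|S|\le n/2$, $p_i=|S\cap V_i|/q$, and $p=\max_ip_i$. Two adjacent layers with fractions $p'$ and $p''$ contribute
$$q^2\big(p'(1-p'')+p''(1-p')\big)\ge q^2\max\big\{|p'-p''|,\ \min\{p',1-p'\}\big\}$$
edges to $\partial S$.

If $p\le3/4$, the second bound gives $|\partial S|\ge q^2p/3$. Otherwise, since some $p_i\le1/2$, summing the first bound gives $|\partial S|\ge q^2/4$. All degrees are at most $2q$, so $\operatorname{vol}(S)\le2q^2p(K+1)$. Every cut has a side of size at most $n/2$, and therefore $\Phi^{-1}\le8(K+1)\le40N\lambda^{1/\ell}$.

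**Two good estimates.** The constant estimate violates only $e^*$, so $T_1^*=0$. The estimate equal to $g^{i/K}$ on $V_i$ satisfies $e^*$ exactly. Its other residuals are at most $2D/K$, where the factor 2 covers the ratio of arc to chord for rotations. Thus
$$T_0^*\le\frac{2D}K(q^2K)^{1/\ell}\le\frac{8D}{N^{1-1/\ell}}.\tag{4}$$

**No compromise.** Number the vertices of each layer $1,\dots,q$. For each ordered pair $(i,j)$, take the path from $V_1$ to $V_{K-1}$ through the vertices numbered $i,j,i,j,\dots$. These $q^2$ paths are edge-disjoint.

Each path closes into a cycle using $e^*$ and two more edges. By the triangle inequality, the residuals on this cycle sum to at least $D$. Hence every estimate satisfies
$$\|r\|_\infty\ge D/4\qquad\text{or}\qquad\|r\|_1\ge q^2D/4.\tag{5}$$

A $(\lambda,\beta)$-universal estimate has at most $\lambda$ nonzero residuals, because $T_1^*=0$. By Hölder's inequality, $\|r\|_1\le\lambda^{1-1/\ell}\|r\|_\ell\le q^2\|r\|_\ell$. Either case of (5) now gives $\|r\|_\ell\ge D/4$. Since also $\|r\|_\ell\le\beta T_0^*$, inequality (4) yields $\beta\ge N^{1-1/\ell}/32$. ∎

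### D. Proof of Theorem 6

Use the same instance with $\ell=2$, $\lambda=N=B$, and $D=4\epsilon_+$, where $\epsilon_+=\epsilon_{\rm up}$. Put $\epsilon_-=\epsilon_+/B\ge\epsilon_{\rm lo}$. We have $\sqrt B\le q^2\le4\sqrt B$ and $3B^{3/2}\le K\le4B^{3/2}$. The two good estimates give
$$f^*_{\epsilon_-}\le\epsilon_-^2,\qquad f^*_{\epsilon_+}\le4D^2q^2/K\le96\epsilon_+^2/B.$$

Consider any estimate. If some residual is at least $\epsilon_+$, its ratio at $\epsilon_+$ is at least $B/96$. If at least $B$ residuals exceed $\epsilon_-$, its ratio at $\epsilon_-$ is at least $B$.

Assume neither holds. Then (5) gives $\|r\|_1\ge q^2\epsilon_+$, and there are two cases.

- The residuals at most $\epsilon_-$ carry at least half of this sum. By Cauchy–Schwarz and $m\le2q^2K$,
$$f_{\epsilon_-}\ge\frac{(q^2\epsilon_+/2)^2}{2q^2K}\ge\frac{B\epsilon_-^2}{32}.$$
- The residuals above $\epsilon_-$ carry at least half. There are fewer than $B$ of them, so
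$$f_{\epsilon_+}\ge\frac{(q^2\epsilon_+/2)^2}B\ge\frac{\epsilon_+^2}4.$$

In every case, one of the two ratios is at least $B/384$. ∎

## Appendix 3: Proofs of Lemma 8 and Theorem 9

### A. Proof of Lemma 8

If $k\ge k_J$, use the index $J$. Otherwise $k_j\le k<k_{j+1}$ for some $j<J$. If $T_k^*>t_j/2$, use $j$.

In the remaining case $T_k^*\le t_j/2$, so $k>k_j$. Minimality in (1) forces $k<2k_j$, and then $k_{j+1}=2k_j\le2k$. Since $t_{j+1}\le T_k^*$, the index $j+1$ works. ∎

### B. Proof of Theorem 9

Suppose $A$ is splittable. The difference $\phi_j=x_{j-1}-x_j$ satisfies $T_{2k_j}(A\phi_j)\le2t_{j-1}$. Let $s_j$ split $\phi_j$ with budget $2k_j$, and put $\hat x=x_J+\sum_{i=1}^Js_i$. For every $j$,
$$\hat x=x_j+\sum_{1\le i\le j}s_i-\sum_{i>j}(\phi_i-s_i).$$
By (2), the image of the first sum under $A$ has at most $4\lambda k_j$ nonzero entries. The image of the second has norm at most $4\beta t_j$. Thus $T_{5\lambda k_j}(r(\hat x))\le5\beta t_j$, and Lemma 8 gives universality.

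Conversely, given $\phi$ and $k$, write $A\phi=y+z$ with $\|y\|_0\le k$ and $\|z\|_\ell=T_k(A\phi)$. For the data $y$, the estimates $0$ and $\phi$ show that $T_k^*=0$ and $T_0^*\le\|z\|_\ell$.

A universal estimate $s$ therefore has $\|y-As\|_0\le\lambda k$ and $\|y-As\|_\ell\le\beta\|z\|_\ell$. Hence $\|As\|_0\le(\lambda+1)k$ and $\|A(\phi-s)\|_\ell\le(\beta+1)\|z\|_\ell$. ∎

## Appendix 4: Proof of Lemma 10

We first treat $\mathcal G=\mathbb R$. Rescale so that $t=k^{1/\ell}$, and set
$$L=N\lambda^{1/\ell},\qquad\delta=(\lambda N)^{-1/\ell},\qquad h=N\delta.$$
Then $L\delta=h\lambda^{1/\ell}=\beta_N$ and $L\le\lambda N$.

Call an edge *good* if it is outside $F$. Call a good edge *short* if $\nabla_e\phi\le\delta$. A set $U\subseteq\mathbb R$ *covers* the edge $(u,v)$ if it contains the interval between $\phi_u$ and $\phi_v$.

### A. Choosing the Values to Collapse

We claim that some finite union of intervals $U$, of total length $|U|\le C\beta_N$, covers all but at most $4\lambda Nk$ short edges. By (3), one of three cases holds.

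**(a) $m\le\lambda N$.** Take $U=\emptyset$.

**(b) $n^2\le\lambda NL$.** Divide $\mathbb R$ into windows $[i\delta,(i+1)\delta)$. Call a window *heavy* if more than $n/L$ vertices have their value in it. There are fewer than $L$ heavy windows. Let $U$ consist of them and their neighbors, so that $|U|\le3L\delta=3\beta_N$.

An uncovered short edge has both endpoints in non-heavy windows that are equal or adjacent. The graph is simple, so each vertex meets at most $3n/L$ such edges. Their number is at most $3n^2/L\le3\lambda N$.

**(c) $\ell<\infty$ and $\Phi\ge1/L$.** Choose $z_0$ such that $\{\phi>z_0\}$ and $\{\phi<z_0\}$ both have volume at most $m$. Put $S_z=\{v:\phi_v>z_0+z\}$. Let $z_+$ be the least $z\ge0$ with $\operatorname{vol}(S_z)\le2\lambda Nk$.

Suppose $z_+>0$. For $0\le z<z_+$ we have $|\partial S_z|\ge\operatorname{vol}(S_z)/L>2k$. So at least $\operatorname{vol}(S_z)/(2L)$ edges of $\partial S_z$ are good. Define
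$$a_v=\min\{(\phi_v-z_0)_+,z_+\},\qquad Q=\sum_v\deg(v)a_v^\ell=\int_0^{z_+}\ell z^{\ell-1}\operatorname{vol}(S_z)\,dz.$$
Integrating the boundary bound and applying Hölder's inequality gives
$$\frac Q{2L}\le\sum_{(u,v)\text{ good}}|a_u^\ell-a_v^\ell|\le\ell\sum_{e=(u,v)\text{ good}}\nabla_e\phi\cdot\max\{a_u,a_v\}^{\ell-1}\le\ell k^{1/\ell}Q^{1-1/\ell}.$$
Also $Q\ge2\lambda Nkz_+^\ell$. Together these give $z_+\le2\ell L\delta=2\ell\beta_N$.

Define $z_-$ symmetrically, and take $U=[z_0-z_-,z_0+z_+]$. The vertices with values outside $U$ have volume at most $4\lambda Nk$. This proves the claim.

### B. Collapsing and Rounding

Put $\psi_v=\int_0^{\phi_v}\mathbf 1[z\notin U]\,dz$. Then $|\psi_v-\phi_v|\le|U|$ and $\nabla\psi\le\nabla\phi$. Moreover, $\nabla\psi$ vanishes on covered edges.

For finite $\ell$, the good edges that are not short satisfy $\sum\nabla_e\phi\le\delta^{1-\ell}k=\lambda Nk\delta$. For $\ell=\infty$ there are no such edges. By the claim,
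$$\sum_{e\text{ good}}\nabla_e\psi\le5\lambda Nk\delta=5\lambda kh.$$

Let $s_v=h\lfloor\psi_v/h+\omega\rfloor$, with $\omega$ uniform in $[0,1)$. The probability that $\nabla_es\ne0$ is at most $\nabla_e\psi/h$. So some $\omega$ separates the endpoints of at most $5\lambda k$ good edges. It can be found by trying the at most $n+1$ distinct roundings. Counting the edges of $F$ as well gives property 1.

On separated edges, $\nabla_es\le\nabla_e\phi+h$. Hence
$$\|(\nabla s)_{\mathcal M\setminus F}\|_\ell\le t+h(5\lambda k)^{1/\ell}\le6\beta_Nt,$$
which is property 2. Finally, $|s_v-\phi_v|\le h+|U|\le C\beta_N$, which is property 3.

### C. Vectors and Rotations

For $\mathbb R^d$, apply the scalar construction to each coordinate.

For $\mathrm{SO}(d)$, apply it to each matrix entry. This gives matrices $\tilde s_v$ with all three properties in the Frobenius norm. In particular, $\|\tilde s_v-\phi_v\|_F\le\Delta$, where $\Delta=C\beta_Ntk^{-1/\ell}$.

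If $\Delta>1/2$, take $s\equiv I$. Properties 1 and 2 are immediate. Property 3 holds because the group has diameter at most $2\sqrt d\le4\sqrt d\,\Delta$.

If $\Delta\le1/2$, every $\tilde s_v$ has positive determinant and singular values at least $1/2$. Let $s_v\in\mathrm{SO}(d)$ be its orthogonal polar factor. For a matrix $M$ with singular values at least $1/2$, this factor is the Frobenius projection of $2M$ onto the spectral-norm unit ball. That ball is convex, so the map is 2-Lipschitz on such matrices. It also fixes each $\phi_v$. All three properties are therefore preserved up to a factor 2. ∎

## Appendix 5: Proofs of Theorems 11 and 12

### A. Preliminary Inequalities

Write $|w|=\max_v\operatorname{dist}(w_v,I)$. For all $x,s,w\in\mathcal G^V$,
$$|r_e(sx)-r_e(x)|\le\nabla_es\le r_e(sx)+r_e(x),\tag{6}$$
$$\nabla_e(sw)\le\nabla_es+\nabla_ew,\qquad\nabla_e(s^{-1})=\nabla_es,\tag{7}$$
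$$\nabla_e(sws^{-1})\le\nabla_ew+2\min\{\nabla_es,|w|\}.\tag{8}$$

For (6), the three quantities are the side lengths of the triangle with vertices $s_ux_uy_e$, $s_ux_v$, and $s_vx_v$. The relations (7) follow from invariance of the distance.

For (8), pass through the point $s_uw_vs_u^{-1}$. Its distance from $s_uw_us_u^{-1}$ is $\nabla_ew$. Its distance from $s_vw_vs_v^{-1}$ is at most $2\nabla_es$. That distance is also at most $2|w|$, since both points lie within $|w|$ of $I$.

### B. Proof of Theorem 11

Since $x_{j-1}=\phi_jx_j$, inequality (6) gives $\|(\nabla\phi_j)_{\mathcal M\setminus F_j}\|_\ell\le2t_{j-1}$. Also $|F_j|\le2k_j$, so each use of Lemma 10 is valid. Define
$$z_j=s_{j+1}\cdots s_Jx_J,\qquad w_j=z_jx_j^{-1}.$$
We show that the residuals of $z_j$ are close in norm to those of $x_j$, and differ from those of $\hat x$ on few edges.

**Step 1: $w_j$ is close to the identity.** Put $c_j=s_j\phi_j^{-1}$. Then $w_J\equiv I$ and
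$$w_{j-1}=(s_jw_js_j^{-1})\,c_j.\tag{9}$$
Property 3 gives $|c_j|\le\Delta_j$, where $\Delta_j=C_1\beta_Nt_{j-1}k_j^{-1/\ell}$ for one fixed constant $C_1$. By (1), $\Delta_{j+1}\le\Delta_j/2$. Conjugation preserves $|\cdot|$, so (9) yields
$$|w_j|\le\sum_{i>j}\Delta_i\le\Delta_j\qquad(j\ge1).$$

**Step 2: $w_j$ varies little along edges.** By (7), (8), and (9),
$$\nabla_ew_{j-1}\le\nabla_ew_j+\begin{cases}4\Delta_j,&e\in F_j,\\3\nabla_es_j+\nabla_e\phi_j,&e\notin F_j.\end{cases}$$
The added vector has norm at most $4\Delta_j(2k_j)^{1/\ell}\le C\beta_Nt_{j-1}$ on $F_j$. By property 2, it has norm at most $C\beta_Nt_{j-1}$ off $F_j$. Summing and using (2), we get $\|\nabla w_j\|_\ell\le C\beta_Nt_j$ for every $j\ge0$. Since $z_j=w_jx_j$, inequality (6) gives
$$\|r_{\mathcal M\setminus\mathcal O_j}(z_j)\|_\ell\le C\beta_Nt_j.$$

**Step 3: $\hat x$ and $z_j$ agree on most residuals.** We have $\hat x=s_1\cdots s_jz_j$. By (6), their residuals agree on every edge where $\nabla s_1,\dots,\nabla s_j$ all vanish. By property 1 and (2), at most $C\lambda k_j$ edges are exceptions. Therefore
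$$T_{C\lambda k_j}(r(\hat x))\le C\beta_Nt_j\qquad(0\le j\le J).$$
Lemma 8 extends this to every budget $k$. ∎

### C. Proof of Theorem 12

Apply Theorem 11 with $\ell=2$ and $\lambda=B\ge1$. The definition of $B$ gives $N\le B$ in (3), so $\hat x$ is $(CB,C\sqrt B)$-universal. Given $x$ and $\epsilon$, let $k$ count the residuals of $x$ above $\epsilon$. Then
$$f_\epsilon(\hat x)\le T_{CBk}(r(\hat x))^2+CBk\epsilon^2\le CB\big(T_k(r(x))^2+k\epsilon^2\big)=CBf_\epsilon(x).$$
Together with Theorem 3, this bounds the price.

Next, apply Theorem 11 with $\ell=\lambda=1$, so that $\beta_N=1$, and call the result $\tilde x$. The same computation gives, for every $\epsilon$,
$$\sum_e\min\{r_e(\tilde x),\epsilon\}\le C\sum_e\min\{r_e(x),\epsilon\}.$$

Finally, on any finite set of arguments, a concave nondecreasing $\rho$ with $\rho(0)=0$ agrees with a nonnegative combination of the functions $z\mapsto\min\{z,\theta\}$, $\theta>0$. The coefficients are the slope decrements of its piecewise linear interpolant. Summing the bounds above with these coefficients proves both inequalities. ∎

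## References

[1] P. Antonante, V. Tzoumas, H. Yang, and L. Carlone, "Outlier-robust estimation: Hardness, minimally tuned algorithms, and applications," *IEEE Trans. Robotics*, 2021. arXiv:2007.15109.

[2] E. Price, S. Silwal, and S. Zhou, "Hardness and algorithms for robust and sparse optimization," *ICML*, 2022. arXiv:2206.14354.

[3] D. Barath, J. Noskova, M. Ivashechkin, and J. Matas, "MAGSAC++, a fast, reliable and accurate robust estimator," *CVPR*, 2020.

[4] J. Edstedt, "Less biased noise scale estimation for threshold-robust RANSAC," arXiv:2503.13433, 2025.

[5] T. Huang, L. Peng, X. Zhang, T. Guan, J. Dong, H. Li, L. Kneip, and Y.-H. Liu, "Global truncated loss minimization for robust and threshold-resilient geometric estimation," arXiv:2603.14796, 2026.

[6] A. Jain, A. Orlitsky, and V. Ravindrakumar, "Robust estimation algorithms don't need to know the corruption level," arXiv:2202.05453, 2022.

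[7] A. Goel and D. Estrin, "Simultaneous optimization for concave costs: Single sink aggregation or single source buy-at-bulk," *SODA*, 2003.

[8] A. Goel and I. Post, "One tree suffices: A simultaneous O(1)-approximation for single-sink buy-at-bulk," *FOCS*, 2010.

[9] G. Pisier, "Interpolation between $H^p$ spaces and non-commutative generalizations I," *Pacific J. Math.*, 1992.

[10] S. Kislyakov and N. Kruglyak, *Extremal Problems in Interpolation Theory, Whitney–Besicovitch Coverings, and Singular Integrals*. Birkhäuser, 2013.

[11] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*. Springer, 1976.

[12] M. Friedrich, "A piecewise Korn inequality in SBD and applications to embedding and density results," *SIAM J. Math. Anal.*, 2018.

[13] J. Matoušek, "On embedding expanders into $\ell_p$ spaces," *Israel J. Math.*, 1997.
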